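\documentclass[11pt,reqno]{amsart}
\usepackage{enumerate,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{\bf{Remark}}
\newcommand\bR{\mathbb{R}}
\newcommand\bZ{\mathbb{Z}}
\newcommand\cE{\mathcal{E}}
\newcommand\cL{\mathcal{L}}
\newcommand\cS{\mathcal{S}}
\newcommand\ep{\varepsilon}
\newcommand\ii{\mathrm{i}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1.}\quad}

\begin{document}

\title[Multiplicative networks at curved interfaces]{Multiplicative Neural Networks at Curved Interfaces:\\ Sharp Approximation Exponents and the Number of Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study shallow networks on $\bR^m$, $m\ge2$, whose $n$ units are products of $k\le m$ Gaussian neurons. The targets are smooth apart from a singularity of order $\beta\ge0$ across a smooth closed hypersurface, and the error is measured in $H_2^\gamma$, $0\le\gamma<\beta+\frac12$, on a bounded domain. We require the output to be bounded on $\bR^m$ by a fixed, sufficiently large power of $n$, and we restrict no individual weight. We prove that the best error is at least
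\[
n^{-(\beta+\frac12-\gamma)/d_k-o(1)},\qquad d_k=m-k+\min\{1,(k-1)/2\}.
\]
This exponent is attained for ellipsoids, for every $k$ and $m$, and for all hypersurfaces when $k\le3$. For $k=m$ the bound on the output is not needed.

For polynomially bounded output coefficients, we find the exponent for Gaussian and $\tanh$ activations when $k\le3$ or $k\ge m$. For ellipsoids and $k=m\ge4$, this restriction divides the Gaussian exponent by $(m-1)/2$. The main tool is a locality principle for sums of Gaussians on the line that is independent of their coefficients and widths.
\end{abstract}

\maketitle

\section{Introduction}

A shallow network approximates a function by superposing simple units. How many are needed depends on how well their shape fits the singularities of the target. In the additive network of Cybenko \cite{Cy}, every unit is a ridge function. Choi and Han \cite{CH} proposed products of ridge functions instead. Leaving the number $k$ of factors free, we consider
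\begin{equation}\label{net}
F(x)=\sum_{j=1}^n\alpha_j\prod_{i=1}^k\sigma(w_{ij}\cdot x+b_{ij}),\qquad x,w_{ij}\in\bR^m,\quad \alpha_j,b_{ij}\in\bR.
\end{equation}
We call $F$ a \emph{$k$-factor network with $n$ units}, and call it \emph{Gaussian} if $\sigma(t)=e^{-t^2}$. The case $k=1$ is the usual multilayer perceptron (MLP), and $k=m$ is the multiplicative MLP of \cite{CH}. For the Gaussian, the main theorem of that paper reads as follows.

\begin{theorem}[Density -- Choi and Han]
For $\gamma\ge0$ and $1<p<\infty$, Gaussian $m$-factor networks with invertible weight matrices are dense in $H_p^\gamma(\bR^m)$.
\end{theorem}

Density does not separate the two architectures, since additive networks are also dense on bounded domains. The case for multiplication in \cite{CH} rests on the shape of a single unit and on experiments with two radial targets. Networks with $k\ne m$ are discussed there only in terms of density. We ask how much each factor is worth when the target has a curved interface.

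A geometric count suggests an answer. A layer of thickness $\ep$ around a hypersurface is covered by $\ep^{-(m-1)/2}$ flat plates of diameter $\sqrt\ep$. A unit with $k<m$ factors is constant in $m-k$ directions, and one plate can be assembled from about $\ep^{-(m-k)/2}$ such units. This gives $\ep^{-(m-(k+1)/2)}$ units in all. The count turns out to be optimal for $k\le3$. For larger $k$ it can fail: a polynomial of degree about $1/\ep$ in $e^{-|x|^2}$ resolves a whole sphere, in any dimension. Such a polynomial is bounded although its coefficients are enormous. A matching lower bound must therefore allow massive cancellation between units.

Earlier work treats the two ends of the range of $k$. For radial functions in $L_2$, approximation by $n$ arbitrary ridge functions is comparable to approximation by polynomials of degree $n^{1/(m-1)}$; see Oskolkov \cite{Os} and Konovalov, Leviatan and Maiorov \cite{KLM}. For $k=m=2$, Erb, Hangelbroek and Ron \cite{EHR} showed that Gaussians reach the curvelet rate $n^{-1}\log^{3/2}n$ of \cite{CD} on cartoon functions. Kim et al.\ \cite[Appendix E.4]{Kim} give a lower bound for Gaussian splatting in $\bR^3$ by adding up the boundary areas that the components resolve individually. For intermediate $k$, Geuchen et al.\ \cite{GSSV} determine worst-case rates on Sobolev balls, counting an arbitrary function of $k$ linear forms as one unit. Deep networks are treated in \cite{BGD,PV}. We know of no earlier sharp exponent at a curved interface for the networks \eqref{net} with $1<k<m$.

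To state the results, fix $m\ge2$ and a bounded open set $\Omega\subset\bR^m$.

\begin{definition}[Bessel potential norm]
For $\gamma\ge0$, $\|h\|_{H_2^\gamma(\Omega)}$ is the infimum of $\|(1-\Delta)^{\gamma/2}\tilde h\|_{L_2(\bR^m)}$ over all extensions $\tilde h$ of $h|_\Omega$.
\end{definition}

\begin{definition}[Interface targets]
Let $g\in C^\infty(\bR^m)$ have a nonempty compact zero set $\Gamma\subset\Omega$, on which $\nabla g\ne0$. An \emph{interface target of order $\beta\ge0$} is a function
\[
f=f_0+a\,g_+^\beta,\qquad f_0,a\in C_c^\infty(\bR^m),\quad a\ne0\text{ everywhere on }\Gamma.
\]
Here $t_+^0=1_{t>0}$, so that $\beta=0$ is a jump.
\end{definition}

\begin{definition}[Best errors]
Fix $B\ge m$. Let $\cE_n^k(f)$ be the infimum of $\|f-F\|_{H_2^\gamma(\Omega)}$ over Gaussian $k$-factor networks with $n$ units and
\begin{equation}\label{output}
\sup_{\bR^m}|F|\le n^B.
\end{equation}
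Let $\widetilde\cE_n^{k,\sigma}(f)$ be the same infimum over $k$-factor networks with $n$ units, activation $\sigma$, and $|\alpha_j|\le n^B$ for all $j$.
\end{definition}

The weights $w_{ij}$ and $b_{ij}$ are unrestricted in both cases. We can now state the main theorem.

\begin{theorem}\label{main}
Let $f$ be an interface target of order $\beta$, let $0\le\gamma<\beta+\frac12$, and let $1\le k\le m$. Put
\[
\theta=\beta+\tfrac12-\gamma,\qquad d_k=m-k+\min\Big\{1,\frac{k-1}2\Big\}.
\]
Then the following hold as $n\to\infty$.
\begin{enumerate}[(i)]
\item $\cE_n^k(f)\ge n^{-\theta/d_k-o(1)}$.
\item If $\Gamma$ is an ellipsoid, or if $k\le3$, then $\cE_n^k(f)=n^{-\theta/d_k+o(1)}$.
\item For $k=m$, both statements remain true without condition \eqref{output}.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{second}
Let $f,\gamma,\theta$ be as above, let $\sigma$ be the Gaussian or $\tanh$, and let $k\ge1$. Put $\tilde d_k=m-(\min\{k,m\}+1)/2$. Then
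\[
\widetilde\cE_n^{k,\sigma}(f)\le n^{-\theta/\tilde d_k+o(1)},
\]
with equality if $k\le3$ or $k\ge m$. In particular, equality holds for every $k$ when $m\le4$.
\end{theorem}

\begin{table}[ht]\centering
\caption{The numbers $d_k$ in Theorem \ref{main}.}
\begin{tabular}{c|ccccc}
\hline
 &$k=1$&$k=2$&$k=3$&$k=4$&$k=5$\\ \hline
$m=2$&$1$&$1/2$&&&\\
$m=3$&$2$&$3/2$&$1$&&\\
$m=4$&$3$&$5/2$&$2$&$1$&\\
$m=5$&$4$&$7/2$&$3$&$2$&$1$\\ \hline
\end{tabular}
\end{table}

\begin{remark}[The value of a factor]
The number $d_k$ acts as an effective dimension. The second and third factors each lower it by one half. For ellipsoids, every further factor up to the $m$-th lowers it by one. A Gaussian unit with more than $m$ factors is a multiple of one with $m$ factors, so the hierarchy stops there. For $m\le3$, passing from $k=1$ to $k=m$ doubles the exponent at every interface. For an ellipsoid with $m\ge3$, it multiplies the exponent by $m-1$.
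\end{remark}

\begin{remark}[The role of cancellation]
Let $\Gamma$ be an ellipsoid and $k=m\ge4$. The Gaussian exponent is $\theta$ with free coefficients, and $2\theta/(m-1)$ with polynomially bounded ones. Thus the usual growth condition on weights changes the answer, whereas condition \eqref{output} does not.
\end{remark}

\begin{remark}[What is not determined]
The exponent of $\cE_n^k$ is left open for general $\Gamma$ when $k\ge4$, and that of $\widetilde\cE_n^{k,\sigma}$ when $4\le k<m$. In both cases our bounds place it between $\theta/\tilde d_k$ and $\theta/d_k$. We do not remove \eqref{output} for $k<m$.
\end{remark}

\section{Theoretical Analysis}

We first prove the locality principle, then the lower bounds, and finally the upper bounds.

Throughout, $\eta>0$ is small and fixed, and $\ep\to0$. Constants $C,c$ do not depend on $\ep$ or on the network. Constants $C_0$ in exponents do not depend on $\eta$ either. A quantity is \emph{negligible} if it is $O(\ep^J)$ for any prescribed $J$. For approximation errors we require this uniformly for all derivatives up to any prescribed order, and the construction may depend on the prescribed numbers. We write $\|\cdot\|$ for the norm of $H_2^\gamma(\Omega)$ and $\hat h(\xi)=\int he^{-\ii\xi\cdot x}dx$. Affine changes of variables preserve the networks \eqref{net} and change $\|\cdot\|$ by at most a constant factor.

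\subsection{Locality of Gaussian sums on the line}

Let $G_s(t)=(4\pi s)^{-1/2}e^{-t^2/4s}$. A \emph{Gaussian sum} is a function $U(t)=\sum_jc_jG_{s_j}(t-b_j)$ with $s_j>0$ and real $c_j,b_j$. The $b_j$ are its \emph{centers}. The next result says that a sum of moderate size can vary quickly only where its centers accumulate.

\begin{proposition}[Locality]\label{local}
Let $0<\eta\le\frac12$, $\kappa=\eta^2/8$, $B_1\ge0$, and let $L$ be large in terms of $\eta$ and $B_1$. Suppose that a Gaussian sum $U$ satisfies $\|U\|_{L_2(-L,L)}\le L^{B_1}$, has at most $L^{1-\eta}$ terms, and has at most $\rho L^{-\eta}$ centers in $[-\rho,\rho]$ for each $0<\rho\le L$. Then
\[
|U^{(r)}(t)|\le C_rL^{B_1+1-\kappa r}\qquad(|t|\le L^\kappa,\ r=0,1,\dots).
\]
\end{proposition}

Counting sign changes of Gaussian sums along the heat flow is an idea of Kalai, Moitra and Valiant \cite{KMV}. Darrow \cite{Da} sorts Gaussians by center and width to find the sharp rate for piecewise analytic functions on a line. The step we add is to perturb the flow at an intermediate time, which turns the count into a bound on size.

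In the next two lemmas, $N$ and $D$ are integers with $N$ large and $10N\le D\le N^2$, and $K=\lceil N\log^2N\rceil$. We consider
\[
H=P+U,\qquad \|H\|_{L_2(-D,D)}\le1,
\]
where $P$ is a real polynomial of degree at most $D$ and $U$ is a Gaussian sum with at most $N$ terms. Constants are absolute. For $s\ge0$ put
\[
u(t,s)=e^{-s\partial_t^2}P(t)+\sum_{s_j>s}c_jG_{s_j-s}(t-b_j).
\]
Then $u(\cdot,0)=H$. Away from the \emph{sources} $(b_j,s_j)$, the function $u$ is smooth and $u_s+u_{tt}=0$.

\begin{lemma}\label{interval}
Let $0<s\le3N$, and let $I\subset[-5N,5N]$ be a closed interval of length $0<\ell\le\min\{1,\sqrt s\}$. Then $\min_I|u(\cdot,s)|\le N^{CK}\ell^{-K-2}$.
\end{lemma}

\begin{proof}
Let $Z(h)$ be the number of sign changes of $h$ on $\bR$. Convolution with a heat kernel does not increase $Z$ on piecewise continuous functions of polynomial growth \cite{Ka}. Adding a point mass before convolving increases $Z$ by at most two. To see this, replace the function on a short interval by a large constant, shrink the interval, and use the lower semicontinuity of $Z$ under pointwise convergence.

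\step{An upper count}
Assume that $u(\cdot,s)$ has no zero on $I$. Put $M=N\ell^{-1/2}$ and $T(t)=\pm6MT_D(t/D)$, where $T_D$ is the Chebyshev polynomial. The polynomial $T^s=e^{-s\partial_t^2}T$ does not change sign on some interval $I'=[t_1,t_1+\ell/(D+1)]\subset I$. Choose the sign of $T$ so that $T^su(\cdot,s)\ge0$ on $I'$.

Let $\phi$ be a step function supported in $I'$ with $\|\phi\|_\infty<\min_I|u(\cdot,s)|$. Subtracting $\phi$ changes no sign of $u(\cdot,s)+T^s$. Now $H+T-G_s*\phi$ arises from a polynomial of degree at most $D$ by running the heat flow from above all sources down to level $0$. On the way we add at most $N$ point masses and subtract $\phi$ at level $s$. Hence
\begin{equation}\label{count}
Z(H+T-G_s*\phi)\le D+2N.
\end{equation}
It suffices to construct a step function $\phi$ supported in $I'$ that violates \eqref{count} and satisfies $\|\phi\|_\infty\le N^{CK}\ell^{-K-2}$.

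\step{The perturbation}
Use the variable $x=(t-t_1)/(2\sqrt s)$. Put $\delta=\ell N^{-4}$, $M_1=8e^4(4K)^KM$, and
\[
Q(x)=\prod_{j=1}^K\frac{e^{2\delta x}-e^{2\delta j/K}}{2\delta}=\sum_{j=0}^Kq_je^{2j\delta x}.
\]
Let $\phi$ equal $\sqrt\pi\,\delta^{-1}e^{j^2\delta^2}M_1q_j$ on $j\delta\le x<(j+1)\delta$, for $0\le j\le K$, and zero elsewhere. Its support lies in $I'$. It has the required size because $\sum|q_j|\le(2/\delta)^K$. Moreover,
\[
\psi:=G_s*\phi=\frac{M_1}\delta\int_0^\delta e^{-(x-y)^2}Q(x-y)\,dy.
\]

Consider the $K+1$ intervals $|x-(j+\frac12)/K|\le1/(8K)$, $0\le j\le K$. On each of them $x-y$ lies in $[0,2]$, at distance at least $1/(4K)$ from the zeros of $Q$. Thus $|\psi|\ge8M$ on these intervals, with alternating signs. Also $|Q(x)|\le(|x|+1)^Ke^{|x|+1}$, so $|\psi|\le M$ for $|x|\ge C\sqrt{K\log K}$. In terms of $t$, this gives $|\psi|\le M$ outside $[-W,W]$, where $W=CN\log^{3/2}N$. The $K+1$ intervals lie in both $[-W,W]$ and $[-D,D]$.

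\step{A lower count}
On the $D-1$ intervals $\{D\cos\vartheta:|\vartheta-j\pi/D|\le\pi/(3D)\}$, $1\le j<D$, we have $|T|\ge3M$ with alternating signs. At most $W+2$ of them meet $[-W,W]$; discard these. All intervals of the two families have length at least $\ell N^{-2}$ in $t$, so each contains a point where $|H|\le M$. At these points $H+T-\psi$ has the sign of $-\psi$ for the first family and the sign of $T$ for the second. Therefore
\[
Z(H+T-\psi)\ge D+K-W-5>D+2N.\qedhere
\]
\end{proof}

\begin{lemma}[Splitting]\label{split}
There is a subsum $U'$ of $U$, with centers in $[-4N,4N]$, such that $|H(z)-U'(z)|\le\exp(N\log^4N)$ for all complex $|z|\le N$.
\end{lemma}

\begin{proof}
Let $|t_0|\le4N$, $0<s_0\le2N$ and $0<w\le\min\{1,\sqrt{s_0}\}$. Suppose that the box $\{|t-t_0|\le w,\ s_0\le s\le s_0+w^2\}$ contains no source. We claim that
\begin{equation}\label{point}
|u(t_0,s_0)|\le N^{CK}w^{-K-2}.
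\end{equation}
Put $d=w-\max\{|t-t_0|,\sqrt{s-s_0}\}$. Let $|u|d^{K+2}$ attain its maximum over the box at $(t_*,s_*)$, with values $u_*$ and $d_*$ of $u$ and $d$. We may assume that the maximum is positive. With $w_*=d_*/(K+3)$, we have $|u|\le e|u_*|$ on $\{|t-t_*|\le w_*,\ s_*\le s\le s_*+w_*^2\}$. The interior gradient estimate for the heat equation gives $|u(t,s_*)|\ge|u_*|/2$ for $|t-t_*|\le cw_*$. Lemma \ref{interval} now yields $|u_*|d_*^{K+2}\le N^{CK}$, and \eqref{point} follows.

Choose intervals of length $\frac12$ in $[3N,4N]$ and in $[-4N,-3N]$ that contain no $b_j$, and one in $[N,2N]$ that contains no $s_j$. Let $\chi(t,s)=\chi_1(t)\chi_2(s)$ be a smooth cutoff on $\bR\times[0,\infty)$ with bounded derivatives. It equals $1$ near the origin and drops to $0$ in the middle thirds of these intervals. By \eqref{point}, $|u|\le N^{CK}(1+1/s)^K$ on the support of $\nabla\chi$.

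Let $U'$ consist of the terms whose sources satisfy $\chi=1$; all other sources satisfy $\chi=0$. Duhamel's formula for $\chi u$ gives, for real $|z|\le N$,
\[
H(z)-U'(z)=-\iint\big[(\chi_s-\chi_{yy})G_s(z-y)-2\chi_y\partial_yG_s(z-y)\big]u(y,s)\,dy\,ds.
\]
Both sides continue analytically to the disc $|z|\le N$. Where $\chi_1$ varies, $\operatorname{Re}(z-y)^2\ge3N^2$, so the factor $e^{-3N^2/4s}$ absorbs the powers of $1/s$ at a cost of $N^{CK}$. Where $\chi_2$ varies, $s\ge N$ and $|G_s(z-y)|\le e^{N/4}$. The integral is thus at most $N^{CK}\le\exp(N\log^4N)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{local}]
Call a radius $\rho\le L$ \emph{good} if some subsum $V$ of $U$, with at most $4\rho L^{-\eta}$ terms, satisfies $|U-V|\le\exp(\rho^{1-\eta/4})$ on the disc $|z|\le\rho$. The radius $L$ is good, with $V=U$. For a good $\rho$, put $D=\lceil2\rho^{1-\eta/4}\rceil$, and let $P$ be the Taylor polynomial of $U-V$ of degree $D$. Cauchy's estimates give
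\begin{equation}\label{taylor}
|U-V-P|\le1\qquad(|z|\le\rho/2).
\end{equation}

Suppose $\rho\ge L^\eta/5$, and put $N=\lceil\rho^{1-\eta/2}\rceil$. Then $V$ has at most $N$ terms, and $10N\le D\le N^2$. Lemma \ref{split} applies to $H(y)=(P+V)(\rho y/2D)/(2L^{B_1+1})$. With $\rho'=N\rho/(2D)$, it gives a subsum $V'$ with centers in $[-4\rho',4\rho']$ and
\[
|U-V'|\le1+2L^{B_1+1}\exp(N\log^4N)\qquad(|z|\le\rho').
\]
We have $\rho^{1-\eta/4}/5\le\rho'\le\rho/20$ and $(1-\eta/4)^2>1-\eta/2$. Hence $\rho'$ is good.

Iterating, we reach a good $\rho$ with $4L^{\eta/2}\le\rho<L^\eta/5$. Its subsum is empty, so \eqref{taylor} holds with $V=0$. The polynomial inequalities of Nikolskii and Bernstein \cite[Chapter 4]{DL} give $|P|\le CL^{B_1+1}$ on $[-\rho/2,\rho/2]$, and $|P^{(r)}|\le C_r(D/\rho)^rL^{B_1+1}$ on $[-\rho/4,\rho/4]$. Here $D/\rho\le CL^{-\kappa}$. Cauchy's estimates bound the derivatives of $U-P$ there by $C_r\rho^{-r}$.
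\end{proof}

\subsection{Lower bounds}

A point of $\Gamma$ farthest from the origin has a definite second fundamental form. After an affine change of variables, we may therefore assume that on a small ball about $0$, contained in $\Omega$,
\begin{equation}\label{normal}
f=f_0+a\,\big(\pm(x_m-\varphi(x'))\big)_+^\beta,\qquad x=(x',x_m).
\end{equation}
Here $a$ is a new smooth nonvanishing function, $\varphi(0)=0$, $\nabla\varphi(0)=0$, and $\frac12I\le\nabla^2\varphi\le2I$. Fix a smooth cutoff $\chi_0$ supported in this ball and equal to $1$ near $0$.

For $\zeta$ in a small ball of $\bR^{m-1}$ about $0$, define $y_\zeta$ by $\nabla\varphi(y_\zeta)=\zeta$, and put
\[
x_\zeta=(y_\zeta,\varphi(y_\zeta)),\qquad \nu_\zeta=(-\zeta,1),\qquad\varphi^*(\zeta)=-\nu_\zeta\cdot x_\zeta.
\]
Thus $\nu_\zeta$ is normal to $\Gamma$ at $x_\zeta$. The function $\varphi^*$ is the Legendre transform of $\varphi$, so $\nabla^2\varphi^*\ge\frac12I$.

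\begin{lemma}\label{sublevel}
Let $\nabla^2h\ge\frac12I$ on a closed ball in $\bR^d$ of radius at most $1$. Then $|\{|h|\le\tau\}|\le C\tau^{\min\{1,d/2\}}$ for all $\tau>0$, where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
The case $d=0$ is trivial. Otherwise use polar coordinates about the minimum point of $h$ on the ball. Along each ray, $h'(r)\ge r/2$. So $\{|h|\le\tau\}$ meets the ray in an interval $[r_1,r_2]\subset[0,2]$ with $r_2^2-r_1^2\le8\tau$. Integrate $r^{d-1}$ over this interval.
\end{proof}

For a Gaussian network, let $F_E$ be the sum of the units whose weight vectors $w_{1j},\dots,w_{kj}$ span the subspace $E$. The next lemma shows that cancellation between different subspaces is limited.

\begin{lemma}\label{decouple}
If $F$ has $n$ units, then $\sup_{\bR^m}|F_E|\le(n+1)^{\dim E}\sup_{\bR^m}|F|$.
\end{lemma}

\begin{proof}
Choose $v\in E^\perp$ that is not orthogonal to any occurring subspace $E'\not\subset E$. Then $F(x+tv)\to\sum_{E'\subset E}F_{E'}(x)$ as $t\to\infty$. This sum is thus bounded by $\sup|F|$, and the claim follows by induction on $\dim E$.
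\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Put $L=1/\ep$ and $\mu=\min\{1,(k-1)/2\}$. Let $F$ be a Gaussian $k$-factor network with
\begin{equation}\label{few}
n\le\ep^{-d_k+3m\eta}
\end{equation}
units, bounded on $\bR^m$ by a fixed power of $L$. We show that $\|f-F\|\ge c\ep^{\theta+C_0\eta}$. This suffices, because $\eta$ is arbitrary.

Let $\Theta(x)=\exp(-\ep^{-2\eta}|x|^2)$, and fix a nonzero $\varpi\in C_c^\infty(1,2)$ with $\varpi\ge0$. For $|\zeta|\le\ep^\eta$ define
\[
\cL_\zeta(h)=\int\widehat{\Theta h}(\lambda\nu_\zeta/\ep)\,e^{-\ii\lambda\varphi^*(\zeta)/\ep}\varpi(\lambda)\,d\lambda.
\]
This functional tests $h$ at scale $\ep$ along the tangent hyperplane at $x_\zeta$. The Cauchy--Schwarz inequality and the substitution $\xi=\lambda\nu_\zeta/\ep$ give
\begin{equation}\label{bessel}
\int|\cL_\zeta(\chi_0h)|^2d\zeta\le C\ep^m\int_{|\xi|\ge1/\ep}|\widehat{\Theta\chi_0h}|^2d\xi\le C\ep^{m+2\gamma-2\lceil\gamma\rceil\eta}\|h\|^2.
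\end{equation}

\step{The target is detected}
Let $A$ be smooth with support in that of $\chi_0$, and put $v=x_m-\varphi(x')$. As $\lambda\to+\infty$, the integral of $A(\pm v)_+^\beta e^{-\ii\lambda v}$ over $v$ has leading term a nonzero constant times $\lambda^{-\beta-1}A|_{v=0}$. Stationary phase in $x'$ \cite[Theorem 7.7.5]{Ho} then gives
\[
\int A(\pm v)_+^\beta e^{-\ii\lambda\nu_\zeta\cdot x}dx
=\frac{c_\pm e^{\ii\lambda\varphi^*(\zeta)}}{\lambda^{\beta+(m+1)/2}}\left(\frac{A(x_\zeta)}{\sqrt{\det\nabla^2\varphi(y_\zeta)}}+O\big(\lambda^{-1}\|A\|_{C^{r_0}}\big)\right),
\]
where $c_\pm\ne0$ and $r_0$ depends only on $m$ and $\beta$. Take $A=\Theta\chi_0a$ and $\eta<1/r_0$. Then $|A(x_\zeta)|\ge c$, and the error term tends to zero for $\lambda\ge1/\ep$. The contribution of $f_0$ is negligible. Hence
\begin{equation}\label{signal}
|\cL_\zeta(\chi_0f)|\ge c\ep^{\beta+(m+1)/2}\qquad(|\zeta|\le\ep^\eta).
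\end{equation}

\step{Most units are not detected}
The quantity $\cL_\zeta((1-\chi_0)F)$ is negligible, so it suffices to study $\cL_\zeta(F)$. As in \cite{ES}, we use the concentration of ridge functions in frequency. Since $F_E$ is constant along $E^\perp$, integration over $E^\perp$ gives
\[
|\widehat{\Theta F_E}(\xi)|\le C\sup|F_E|\,\exp\big(-\ep^{2\eta}\operatorname{dist}(\xi,E)^2/4\big).
\]
Call $E$ and its units \emph{active at $\zeta$} if $\operatorname{dist}(\nu_\zeta,E)\le\ep^{1-2\eta}$. By Lemma \ref{decouple}, the inactive subspaces contribute a negligible amount to $\cL_\zeta(F)$. By the same lemma, the sum $F^\zeta$ of the active units is bounded by a fixed power of $L$.

Define
\[
U_\zeta(t)=\int(\Theta F^\zeta)\big(x',\ \zeta\cdot x'-\varphi^*(\zeta)+\ep t\big)\,dx'.
\]
Then $\cL_\zeta(F^\zeta)=\ep\int U_\zeta\hat\varpi\,dt$, and $|U_\zeta|\le L^{B_1-1}$ on $\bR$ for some fixed $B_1$. The product of $\Theta$ with the $j$-th unit is a nondegenerate Gaussian whose center $p_j\in\bR^m$ does not depend on $\zeta$. Thus $U_\zeta$ is a Gaussian sum with one term for each active unit, centered at
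\[
b_j(\zeta)=\big(\nu_\zeta\cdot p_j+\varphi^*(\zeta)\big)/\ep.
\]

\step{The remaining centers are sparse}
Enlarge the subspace of the $j$-th unit to a subspace $E$ of dimension $k$. If the unit is active at $\zeta$, project $\nu_\zeta$ onto $E$ and divide by the last coordinate. This shows that $\zeta$ lies within $C\ep^{1-2\eta}$ of the $(k-1)$-dimensional flat $\{\zeta':\nu_{\zeta'}\in E\}$. Apply Lemma \ref{sublevel} to $\ep b_j$ on each parallel flat. By Fubini's theorem,
\[
|\{\zeta:\ j\text{ is active and }|b_j(\zeta)|\le\rho\}|\le C\ep^{(1-2\eta)(m-k)}(\rho\ep)^\mu.
\]
Without the condition on $b_j$, the same bound holds with the factor $(\rho\ep)^\mu$ omitted.

Sum over $j$, divide by the volume of $\{|\zeta|\le\ep^\eta\}$, and use \eqref{few}. On average, $U_\zeta$ has at most $C\ep^{3\eta}L$ terms, and at most $C\ep^{3\eta}\rho$ centers in $[-\rho,\rho]$ for each $\rho\ge1$. Apply Markov's inequality to the total and to the $O(\log L)$ dyadic radii in $[1,2L]$. For at least half of the $\zeta$, the sum $U_\zeta$ then satisfies all hypotheses of Proposition \ref{local}.

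Fix such a $\zeta$, and let $P_r$ be the Taylor polynomial of $U_\zeta$ at $0$ of degree $r-1$. Then
\[
|U_\zeta(t)-P_r(t)|\le C_rL^{B_1+1-\kappa r}|t|^r\qquad(t\in\bR).
\]
For $|t|\le L^\kappa$ this is Taylor's formula. For larger $|t|$, bound $U_\zeta$ and $P_r$ separately. All moments of the Schwartz function $\hat\varpi$ vanish, and $r$ is arbitrary. Hence $\cL_\zeta(\chi_0F)$ is negligible for at least half of the $\zeta$. Now \eqref{bessel} and \eqref{signal} give
\[
\ep^{(m-1)\eta}\,\ep^{2\beta+m+1}\le C\ep^{m+2\gamma-2\lceil\gamma\rceil\eta}\|f-F\|^2,
\]
which is the required bound.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}(iii)]
Let $F$ be any Gaussian $m$-factor network with $n\le\ep^{-d_m+3\eta}$ units and $\|f-F\|\le1$. Since $\Omega$ is bounded, an arbitrarily small perturbation allows us to assume that its weight matrices are invertible.

Take $c_0>0$ small and $L=c_0/\ep$. For $|x'|\le c_0$, the function $U_{x'}(t)=F(x',\varphi(x')+\ep t)$ is a Gaussian sum with $n\le L^{1-\eta}$ terms. Its centers are $(l_j(x')-\varphi(x'))/\ep$, with $l_j$ affine. By Lemma \ref{sublevel} in dimension $m-1$, the average number of centers in $[-\rho,\rho]$ is at most $Cn(\rho\ep)^{d_m}\le C\ep^{3\eta}\rho$ for $\rho\ge1$. The average of $\|U_{x'}\|_{L_2(-L,L)}^2$ is at most $CL$. Thus Proposition \ref{local} applies, with $B_1=1$, for at least half of the $x'$.

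Choose an integer $r>(\beta+2)/\kappa$. Choose $\omega=\omega_0^{(r)}$, with $\omega_0\in C_c^\infty(-1,1)$, such that $\int\omega(t)(\pm t)_+^\beta dt\ne0$. This is possible because $(\pm t)_+^\beta$ is not a polynomial on $(-1,1)$. For the $x'$ selected above, integration by parts gives $\int U_{x'}\omega=o(\ep^\beta)$. By \eqref{normal},
\[
\Big|\int(f-F)(x',\varphi(x')+\ep t)\,\omega(t)\,dt\Big|\ge c\ep^\beta.
\]
By Plancherel's theorem, the left side is at most $C\ep^{\gamma-1/2}\|(\chi_0(f-F))(x',\cdot)\|_{H_2^\gamma(\bR)}$. Squaring and integrating over $x'$ gives $\|f-F\|\ge c\ep^\theta$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{second}]
First let $\sigma$ be the Gaussian. The condition on the coefficients implies \eqref{output} with $B+1$ in place of $B$. Since $d_k=\tilde d_k$ for $k\le\min\{3,m\}$, this range follows from Theorem \ref{main}(i).

\step{The case $k\ge m$}
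Suppose $n\le\ep^{-(m-1)/2+m\eta}$. We test against the wave packets
\[
\psi_{\zeta,\lambda}(x)=\exp\big(-|x-x_\zeta|^2/\ep-\ii\lambda\nu_\zeta\cdot x/\ep\big).
\]
Here $\zeta\in\sqrt\ep\,\bZ^{m-1}$ lies in a small fixed ball, and $\lambda\in\sqrt\ep\,\bZ\cap[1,2]$.

Up to a factor in $(0,1]$, a unit equals $\exp(-\langle M(x-p),x-p\rangle)$ with $M\ge0$. Put $S=\ep M(I+\ep M)^{-1}$, so that $0\le S\le I$. Diagonalizing $M$ shows that the integral of the unit against $\psi_{\zeta,\lambda}$ has modulus at most
\[
C\exp\Big(-\frac{|S^{1/2}(x_\zeta-p)|^2}\ep-\frac{|(I-S)^{1/2}\nu_\zeta|^2}{4\ep}\Big).
\]
This is negligible unless both norms are at most $\ep^{1/2-\eta}$. If that happens at two points $\zeta,\zeta'$, put $X=x_\zeta-x_{\zeta'}$ and $Y=\nu_\zeta-\nu_{\zeta'}$. Convexity gives
\[
c|\zeta-\zeta'|^2\le|X\cdot Y|=|SX\cdot Y+X\cdot(I-S)Y|\le C\ep^{1/2-\eta}|\zeta-\zeta'|.
\]
So each unit affects at most $C\ep^{-(m-1)\eta}$ of the $\zeta$. Consequently $\int\chi_0F\psi_{\zeta,\lambda}$ is negligible for at least $c\ep^{-m/2}$ packets.

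For the target, substitute $x'=y_\zeta+\sqrt\ep\,y$ and integrate in $v=x_m-\varphi(x')$ as before. The modulus of $\int\chi_0f\psi_{\zeta,\lambda}$ is $\ep^{\beta+(m+1)/2}$ times
\[
c\lambda^{-\beta-1}\Big|a(x_\zeta)\int e^{-|y|^2-(\zeta\cdot y)^2-\ii\lambda\langle\nabla^2\varphi(y_\zeta)y,y\rangle/2}dy\Big|+o(1),
\]
which is bounded below.

The points $(x_\zeta,\lambda\nu_\zeta)$ are $c\sqrt\ep$-separated. Two packets whose points are at distance $d$ have inner product at most $C\ep^{m/2}e^{-cd^2/\ep}$. Frequencies below $1/(2\ep)$ pair negligibly with every packet. Schur's test therefore gives
\[
\sum_{\zeta,\lambda}\Big|\int\chi_0h\,\psi_{\zeta,\lambda}\Big|^2\le C\ep^{m/2+2\gamma}\|h\|^2.
\]
With $h=f-F$, we conclude that $\|f-F\|\ge c\ep^\theta$.

\step{The activation $\tanh$}
A nonconstant factor has the form $h(t)=\tanh(w(t-t_0))$, where $t$ is the coordinate along a unit vector and ranges over a bounded interval. Uniformly in $w$, we have $|h^{(r)}(t)|\le C_r|t-t_0|^{-r}$. Use a dyadic partition of unity around $t_0$ down to scale $\ep^J$, or a single cutoff if $t_0$ is far from the interval. This yields $O(\log(1/\ep))$ pieces which, after rescaling, lie in a bounded subset of $C_c^\infty$.

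By Lemma \ref{bump}, $h$ is approximated within $O(\ep^J)$ in $L_1(\Omega)$ by a uniformly bounded sum of at most $\ep^{-4\eta}$ Gaussian neurons with bounded coefficients. Multiplying out, we approximate the whole network, with negligible $L_1(\Omega)$ error, by a Gaussian $k$-factor network with $n\ep^{-4k\eta}$ units and polynomially bounded coefficients. The functionals $\cL_\zeta(\chi_0\,\cdot)$ and $\int\chi_0(\cdot)\psi_{\zeta,\lambda}$ are uniformly bounded on $L_1(\Omega)$. Both Gaussian arguments therefore carry over, with a larger multiple of $\eta$ in the condition on $n$.
\end{proof}

\subsection{Upper bounds}

We construct networks with error $O(\ep^\theta)$. They have at most $\ep^{-\tilde d_k-C_0\eta}$ units for general $\Gamma$, and at most $\ep^{-(m-k+1)-C_0\eta}$ units for ellipsoids. Since $\eta$ is arbitrary, this proves the remaining assertions of both theorems. Constant factors can be added to any unit, so we may assume $k\le m$. We work on a fixed ball containing $\overline\Omega$, and begin with three preparations.

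\step{Slowly varying functions}
Suppose that $|h|\le C$ and $\|h\|_{C^J}\le C\ep^{-\eta J}$ on a slightly larger ball, with $J$ sufficiently large. Cut $h$ off, expand it in a Fourier series, and keep the frequencies below $\ep^{-2\eta}$. The error is negligible. On our ball, each remaining plane wave is a sum of $O(\ep^{-2\eta})$ ridge functions whose profiles are translates of members of a bounded subset of $C_c^\infty(\bR)$. By Lemma \ref{bump}, $h$ is approximated with negligible error by $\ep^{-C_0\eta}$ one-factor units with bounded coefficients.

\step{Dyadic layers}
The Littlewood--Paley decomposition of the homogeneous function $t_+^\beta$ is
\begin{equation}\label{LP}
t_+^\beta=h_0(t)+\sum_{\tau=2^{-l},\ l\ge1}\tau^\beta\omega_\beta(t/\tau).
\end{equation}
Here $h_0$ is smooth, and $\omega_\beta$ is a Schwartz function with spectrum in $\frac12\le|\lambda|\le2$. If $A$ and $v$ are smooth and $\nabla v\ne0$ on the support of $A$, then $A\omega_\beta(v/\tau)$ has norm $O(\tau^{1/2-j})$ in $H_2^j$ on our ball for each integer $j\ge0$. By interpolation, discarding the layers with $\tau<\ep$ from $Av_+^\beta$ costs $O(\ep^\theta)$.

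\step{Slicing}
Write $x=(y,w,x_m)\in\bR^{m-k}\times\bR^{k-1}\times\bR$. Let $h\in\cS(\bR^m)$, with $\hat h=0$ near $\xi_m=0$. Substituting $\xi=(\lambda q,\xi',\lambda)$ in the Fourier inversion formula gives
\begin{equation}\label{slice}
\begin{gathered}
h(x)=\int_{\bR^{m-k}}h_q(w,x_m+q\cdot y)\,dq,\\
h_q(w,t)=(2\pi)^{-m}\int_{\bR^k}\hat h(\lambda q,\xi',\lambda)|\lambda|^{m-k}e^{\ii(\xi'\cdot w+\lambda t)}d\xi'd\lambda.
\end{gathered}
\end{equation}
Each slice depends on only $k$ linear forms. For $k=m$ the only slice is $h$ itself.

\begin{proof}[Construction for general $\Gamma$]
By a partition of unity, $f$ is a smooth function plus finitely many terms $A(x)v_+^\beta$. In suitable coordinates $v=\pm(x_m-\varphi(x'))$, with $A$ and $\varphi$ smooth and compactly supported. Expand $A$ in powers of $v$ to a high fixed order. The remainder gives a slowly varying function. The other terms have the same form, with $A\in C_c^\infty(\bR^{m-1})$ depending only on $x'$ and with $\beta$ possibly increased. By \eqref{LP}, it remains to approximate $A(x')\omega_\beta(v/\tau)$ for dyadic $\tau\ge\ep$.

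Split this layer into $O(\tau^{-(m-1)/2})$ pieces by a partition of unity in $x'$ at scale $\sqrt\tau$. For the piece centered at $x_0'$, use the affine coordinates
\[
z'=\frac{x'-x_0'}{\sqrt\tau},\qquad z_m=\frac{x_m-\varphi(x_0')-\nabla\varphi(x_0')\cdot(x'-x_0')}\tau.
\]
The piece becomes $h(z)=\tilde A(z')\,\omega_\beta(\pm(z_m-\Phi(z')))$. Here $\tilde A$ has uniformly bounded support, and the derivatives of $\tilde A$ and $\Phi$ are uniformly bounded on it. Thus $h$ lies in a bounded subset of $\cS(\bR^m)$ and has spectrum in $\frac12\le|\xi_m|\le2$.

Apply \eqref{slice} in the variable $z$. The functions $h_q(w,t)$ are uniformly Schwartz in $(q,w,t)$. On our ball $|z'|\le C\tau^{-1/2}$, so each $q$-derivative of the integrand costs at most $C\tau^{-1/2}$. By \eqref{riemann}, we can replace the integral by a Riemann sum with step $\ep^\eta\sqrt\tau$ and discard $|q|>\ep^{-\eta}$, with negligible error. Approximate each remaining slice by Lemma \ref{bump} with $d=k$.

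Returning to the variable $x$ and summing the pieces multiplies the errors by fixed powers of $1/\ep$, so they stay negligible. The number of units is at most
\[
\ep^{-C_0\eta}\sum_{\tau\ge\ep}\tau^{-(m-1)/2}\tau^{-(m-k)/2}\le C\ep^{-\tilde d_k-C_0\eta}.
\]
All coefficients are bounded by a constant, so \eqref{output} holds too. This proves the upper bound in Theorem \ref{second}, and Theorem \ref{main}(ii) for $k\le3$.
\end{proof}

\begin{proof}[Construction for ellipsoids]
We may assume that $\Gamma$ is the unit sphere. After a partition of unity and a rotation, it suffices to treat $A(x)(\pm(|x|^2-1))_+^\beta$ with $A$ supported in $|x-e_m|\le\frac14$. In \eqref{LP}, the term $h_0$ and the layers with $\tau>\ep^\eta$ give a slowly varying function. The layers with $\ep\le\tau\le\ep^\eta$ form an integral of the chirps
\[
h(x)=A(x)e^{\ii\Lambda|x|^2},\qquad\tfrac12\ep^{-\eta}\le|\Lambda|\le2/\ep,
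\]
against a measure of total variation $O(\log(1/\ep))$. We approximate all these chirps with the \emph{same} units. Complex coefficients are harmless, since we can take real parts at the end.

\step{Slices of a chirp are chirps}
Completing the square gives
\[
\hat h(\xi)=|\Lambda|^{-m/2}e^{-\ii|\xi|^2/4\Lambda}A_\Lambda(\xi/2\Lambda),\qquad A_\Lambda(p)=|\Lambda|^{m/2}\int A(x)e^{\ii\Lambda|x-p|^2}dx.
\]
Up to a constant, $A\mapsto A_\Lambda$ is the Fourier multiplier $e^{-\ii|\xi|^2/4\Lambda}$. It is therefore bounded on $\cS$, uniformly for $|\Lambda|\ge1$. Let $\chi$ be a smooth cutoff supported in $|p-e_m|\le\frac12$ and equal to $1$ on $|p-e_m|\le\frac13$. Integration by parts shows that all Schwartz seminorms of $(1-\chi)A_\Lambda$ are negligible. We may thus replace $A_\Lambda$ by $\chi A_\Lambda$.

Now apply \eqref{slice}. Only $|q|\le1$ contributes. On our ball, the $q$-derivatives of order $J$ of the integrand are $O(\ep^{-J-C})$ with the exponent $C$ independent of $J$. The same holds after a fixed number of $x$-derivatives. By \eqref{riemann}, a Riemann sum with step $\ep^{1+\eta}$ has negligible error. It contains $O(\ep^{-(1+\eta)(m-k)})$ slices.

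Let $E_q=\{(\lambda q,\xi',\lambda):\lambda\in\bR,\ \xi'\in\bR^{k-1}\}$, and let $z$ be the orthogonal projection of $x$ onto $E_q$. Substitute $\xi=2\Lambda p$ and complete the square again. The slice equals $|\Lambda|^{(m-k)/2}A_{q,\Lambda}(z)e^{\ii\Lambda|z|^2}$, where
\[
A_{q,\Lambda}(z)=\frac{c|\Lambda|^{k/2}}{\sqrt{1+|q|^2}}\int_{E_q}(\chi A_\Lambda)(p)\,p_m^{m-k}e^{-\ii\Lambda|p-z|^2}dp.
\]
By the same multiplier argument, these amplitudes lie in a bounded subset of $\cS(\bR^k)$ in orthonormal coordinates on $E_q$.

\step{One family of Gaussians for all $\Lambda$}
Put $v(z)=\exp(-\ep^{2\eta}|z|^2)$. Let $\chi_1$ be smooth on $[0,1]$, zero near $0$, and equal to $1$ on $[1/e,1]$. Define
\[
\phi_\Lambda(v)=\chi_1(v)\,v^{-\ii\Lambda\ep^{-2\eta}}.
\]
Then $\phi_\Lambda(v(z))=e^{\ii\Lambda|z|^2}$ for $|z|\le\ep^{-\eta}$, and $A_{q,\Lambda}$ is negligible elsewhere. Also $\|\phi_\Lambda\|_{C^J[0,1]}\le C_J\ep^{-(1+2\eta)J}$. Hence the Chebyshev series of $\phi_\Lambda$, truncated at degree $\ep^{-1-3\eta}$, has negligible error on $[0,1]$, derivatives included. Approximate $A_{q,\Lambda}$ by Lemma \ref{bump}, whose Gaussians do not depend on the function approximated.

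The product of the two approximations has negligible error on all of $E_q$. It lies in the span of $\ep^{-1-C_0\eta}$ functions, each a power of $v$ times a Gaussian from Lemma \ref{bump}. These are isotropic Gaussians on $E_q$, hence multiples of $k$-factor units, and they do not depend on $\Lambda$. Integration over $\Lambda$ therefore adds no units, and the total is $\ep^{-(m-k+1)-C_0\eta}$.

Finally, each approximate slice is $O(\ep^{-(m-k)/2})$ on all of $\bR^m$, and the weights of the Riemann sum have bounded total. So the network is $O(\ep^{-m/2})$ on $\bR^m$, and \eqref{output} holds. Since $d_k=m-k+1$ for $k\ge3$, this completes the proof of Theorem \ref{main}.
\end{proof}

\begin{remark}[Geometric interpretation of $d_k$]
At resolution $\ep$, the interface has about $\ep^{-(m-1)}$ tangent hyperplanes. A $k$-factor unit can act only on the $\ep^{-(k-1)}$ of them whose normals lie near its subspace. Among these, the fraction passing within $\ep$ of its center is at most of order $1$ for $k=1$, $\sqrt\ep$ for $k=2$, and $\ep$ for $k\ge3$. Covering all tangent hyperplanes thus takes $\ep^{-d_k}$ units. Proposition \ref{local} shows that cancellation cannot improve the exponent of this count. The last construction shows that for ellipsoids it can attain it.
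\end{remark}

\section{Benchmark Targets}

In place of numerical experiments, we apply the results to the two targets of \cite{CH}, with $\Omega=(-1,1)^m$ and $\gamma=0$. We allow general weight vectors, as in the density theorem of \cite{CH}. The parameter counts of the experiments there correspond to factors aligned with the coordinate axes, and our upper bounds make no claim about that subclass.

\subsection{Mollified circle: the cost of a transition layer}
Let
\[
f_\delta(x)=\tfrac12\Big(1+\tanh\frac{1/2-|x|}\delta\Big).
\]
This function is within $C_1\delta^{1/2}$ of the indicator of a ball in $L_2(\Omega)$. Fix $C_2>C_1$. By Theorem \ref{main} and the triangle inequality, the least $n$ with $\cE_n^k(f_\delta)\le C_2\delta^{1/2}$ is
\[
n=\delta^{-d_k+o(1)}\qquad(\delta\to0).
\]
In $\bR^3$, one, two and three factors require $\delta^{-2}$, $\delta^{-3/2}$ and $\delta^{-1}$ units respectively, up to factors $\delta^{o(1)}$.

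\subsection{Cone: the rim determines the multiplicative rate}
Let $m=2$ and $f(x)=(1-|x|)_+^{1.8}$. Besides its tip, this target has an interface of order $1.8$ along the unit circle. Our lower bounds use $f$ only near one point of $\Gamma\cap\Omega$, and our upper bounds do not use the inclusion $\Gamma\subset\Omega$.

With two factors the tip is inexpensive. Split it into dyadic annuli down to radius $\ep^J$, and apply Lemma \ref{bump} to each rescaled piece. This takes $\ep^{-C_0\eta}$ units and leaves an $L_2$ error $O(\ep^J)$. Consequently,
\[
\cE_n^2(f)=n^{-4.6+o(1)},\qquad\text{whereas}\qquad\cE_n^1(f)\ge n^{-2.3-o(1)}.
\]

\appendix
\section{Discretization of convolutions}

For $h\in\cS(\bR^d)$, a step $\delta>0$ and an integer $J>d$, Poisson summation gives
\begin{equation}\label{riemann}
\Big|\delta^d\sum_{j\in\bZ^d}h(\delta j)-\int h\Big|\le C_J\delta^J\|\nabla^Jh\|_{L_1}.
\end{equation}
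The following is a standard semi-discrete approximation; compare \cite{EHR,HR}.

\begin{lemma}\label{bump}
Let $\sigma$ be the Gaussian or $\tanh$. There is a family of $O(\ep^{-3d\eta})$ units with $d$ factors on $\bR^d$ with the following property. Uniformly for $h$ in a bounded subset of $\cS(\bR^d)$, some combination of these units with bounded coefficients approximates $h$ with negligible error on $\bR^d$. The coefficients depend linearly and continuously on $h$.
\end{lemma}

\begin{proof}
Let $\phi(z)$ be $e^{-|z|^2}$ or $\prod_i(\tanh(z_i+1)-\tanh(z_i-1))$, normalized to have integral $1$. It is a Schwartz function and a combination of at most $2^d$ units. Put $\delta=\ep^\eta$ and $\phi_\delta=\delta^{-d}\phi(\cdot/\delta)$.

Let $p$ be a Taylor polynomial of $1/\hat\phi$ at $0$ with $p\hat\phi=1+O(|\xi|^J)$, and set $h_1=p(-\ii\delta\nabla)h$. Fourier inversion gives $\|h-h_1*\phi_\delta\|_{C^r}\le C\delta^J$. Replace the convolution by its Riemann sum with step $\delta^2$. By \eqref{riemann}, this costs $O(\delta^{J-r})$ in $C^r$. The nodes outside the ball of radius $1/\delta$ contribute a negligible amount, because $h_1$ is uniformly Schwartz. What remains is
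\[
\sum_{j\in\bZ^d,\ |j|\le\delta^{-3}}\delta^dh_1(\delta^2j)\,\phi(z/\delta-\delta j).
\]
Since $J$ is arbitrary, the lemma follows.
\end{proof}

\end{document}
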